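# Four Followers for a Submerged Leader: Sharp Worst-Case Fleet Sizes for Composite Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marine multi-agent system often has to keep a leader within the field of view, range and line of sight of at least one follower. Boolean composition of control barrier functions (CBFs) can enforce this requirement, but it may do so by stopping the leader. We determine how many followers are needed to guarantee navigation as well, in the worst case over environments. Suppose the leader has $d$ degrees of freedom, each of its positions can be tracked from some pose, and the followers are fully actuated in a connected three-dimensional region. If an AND/OR composition stays true whenever any $d$ followers stop tracking, we construct a smooth CBF whose quadratic program is always feasible and never alters the leader's input. This requires the vehicles to be small enough, and the leader slow enough, for the given environment. For every other composition and $d=2,3$, we construct a polyhedral environment in which no Filippov feedback, upper semicontinuous jointly in the state and the reference, keeps the constraint and brings the leader near every reference by a common deadline. In this sense, a surface leader needs exactly three followers and a submerged leader exactly four, whereas a switching supervisor needs two. We also obtain the exact numbers for relay chains, and for $L$ surface leaders that one follower must see together. In the latter case they are $2L+1$ with a CBF and two with switching.

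## I. Introduction

Underwater cameras and optical modems work only when the vehicles that carry them satisfy relative-pose constraints. The target must lie in the field of view (FOV), be at a suitable range, and have a clear line of sight (LOS). A single follower may be unable to maintain these constraints among obstacles, so a multi-agent system (MAS) shares the duty. One follower tracks the leader while the others move to new viewpoints. Since each vehicle is expensive, a basic design question is how many followers this takes.

Yang, Manzie and Pu [1] expressed the requirement that at least one follower tracks the leader as a nonsmooth control barrier function (CBF) [2]. They combined Boolean composition [3], [4] with a dual formulation of polytope distances [5], and obtained a quadratic program (QP) whose Filippov solutions are safe. Their QP is feasible because all agents, including the leader, may stop. Arrival at the references is part of their control objective and is observed in their trials, but it is not guaranteed.

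Later work developed smooth [6] and combinatorial [7] compositions, and [7] leaves the characterization of feasibility open. Visibility CBFs have been designed for pursuit, where a slack variable keeps the QP feasible [8], and for relay chains, where the leader may be braked [9]. Observer motion has been planned by sampling [10], and handovers between fixed sensors have been studied competitively [11]. These works do not determine the fleet size for which a suitable barrier exists.

Topology is known to restrict feedback. The conditions in [12], [13] concern a given safe set with nonzero Euler characteristic, and give no obstruction for fully actuated driftless agents. Obstructions can persist for Filippov solutions [14] and disappear under hybrid feedback [17]. Related arguments bound the number of continuous rules in a motion planner [15] and the discontinuities of legged gaits [16].

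The objective of this paper is to decide which compositions can be enforced without giving up navigation. The answer depends on the dimension $d$ of the leaders' motion. The contributions are as follows.

- For a convex leader region and fully actuated followers, we show that three objects exist together or not at all: a Filippov feedback that navigates with a safety margin, a continuous safe formation, and a smooth CBF that never modifies a slow leader's input (Theorem 1).
- We construct such a CBF for every composition that tolerates $d$ dropouts, in every environment where the task is possible at each leader position (Theorem 2). Collisions and mutual occlusions are included. The vehicles must be small enough and the leaders slow enough, with bounds that depend on the environment.
- We prove that this tolerance is necessary in some polyhedral environments, for any dynamics, vehicle size and Filippov feedback with finite-dimensional memory (Theorem 3 and Lemma 5). The feedback must be upper semicontinuous in the state and reference, and must meet a common deadline.
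- Under the assumptions of Theorem 2, we show that a switching supervisor needs to tolerate only one dropout (Theorem 4). Table I lists the resulting fleet sizes.

The topological tools are classical. Staggered covers are due to Kolmogorov and Ostrand [18], the lower bound rests on Lebesgue's covering theorem [19], and the passage from Filippov to continuous feedback uses Cellina's approximation [20], in the spirit of [14]. To our knowledge, the fleet-size results are new.

**Notation:** We write $[p,q]$ for a line segment and $\operatorname{co}$ for the convex hull. Superscripts index agents and subscripts index coordinates. For a set $O$ of pairs $(b,y)$, let $O_b=\{y\mid(b,y)\in O\}$.

## II. Preliminaries

### A. Boolean Composition

Following [3], let $h_1\wedge h_2=\min\{h_1,h_2\}$ and $h_1\vee h_2=\max\{h_1,h_2\}$. A *composition* $\mathcal B$ is a formula in $\wedge$ and $\vee$. We also read it as a monotone Boolean function. Then $\mathcal B(h_1,\dots,h_k)>0$ exactly when $\mathcal B$ is true on the statements $h_j>0$, and likewise for $\ge 0$.

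**Definition 1.** A composition is *$e$-tolerant* if it is true whenever at most $e$ of its arguments are false.

For example, "at least $r$ of $k$" is $e$-tolerant if and only if $k\ge r+e$.

### B. Filippov Closed Loops

Write the MAS state as $x=(b,y)$, where $b\in\mathbb R^d$ locates the leaders and $y$ collects the followers' states. References $b_r$ for the leaders range over a compact set $\Omega\subset\mathbb R^d$.

**Definition 2.** A *Filippov loop* with horizon $T$ is a differential inclusion

$$\dot z\in F(z,b_r),\qquad z(0)=z_0, \tag{1}$$

on an open set $\mathcal Z\subset\mathbb R^\nu$, together with a continuous output $z\mapsto x$. The map $F$ is upper semicontinuous on $\mathcal Z\times\Omega$ and has nonempty compact convex values. Up to time $T$, all solutions for all constant $b_r\in\Omega$ stay in one compact subset of $\mathcal Z$. The loop has *accuracy* $\delta$ if every solution satisfies $\|b(T)-b_r\|_\infty\le\delta$.

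The vector $z$ may contain velocities, clocks and controller memory. The filter of [1] is of this type whenever its QP is feasible near the trajectories and the nominal input is continuous in $(x,b_r)$. Indeed, it projects the nominal input onto a closed convex set that does not depend on $b_r$. Its output is therefore continuous in $b_r$, locally uniformly in $x$, and so its Filippov regularization is jointly upper semicontinuous. A class-$\mathcal{KL}$ convergence estimate that is uniform in $b_r$ gives any accuracy $\delta>0$ for large $T$.

We use two results from [20, Secs. 1.12 and 1.4]. First, $F$ restricted to a compact set has uniformly bounded, locally Lipschitz approximations $f_j$ whose graphs lie within $1/j$ of its graph. Second, consider solutions of these approximations or of (1), with converging references. Any uniform limit of them solves (1) for the limiting reference.

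**Lemma 1.** *The terminal set $\mathcal R=\{(b_r,z(T))\}$ of a Filippov loop is compact. For every $\varepsilon>0$ there is a continuous $\zeta:\Omega\to\mathcal Z$ whose graph lies within $\varepsilon$ of $\mathcal R$.*

*Proof.* Let the compact set $K$ contain all solutions, and choose a compact $K'\subset\mathcal Z$ with $K$ in its interior. Since $F$ is bounded on $K'\times\Omega$, compactness of $\mathcal R$ follows from the Arzelà–Ascoli theorem and the convergence result.

Approximate $F$ on $K'\times\Omega$, and take any sequence $b^j\in\Omega$. Solve $\dot z^j=f_j(z^j,b^j)$ from $z_0$ until the first time $t_j$ at which $z^j$ meets $\partial K'$ or $t_j=T$. Every subsequence has a further subsequence along which $b^j$, $t_j$ and $z^j$ converge. The limit solves (1), so it stays in $K$. Hence, along this subsequence, eventually $t_j=T$, and $(b^j,z^j(T))$ tends to a point of $\mathcal R$.

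As the sequence $b^j$ was arbitrary, for large $j$ the solutions of $f_j$ exist on $[0,T]$ for all references and end within $\varepsilon$ of $\mathcal R$. Their endpoint depends continuously on the reference, and we take it as $\zeta$. ∎

### C. Facts from Topology

**(F1)** If finitely many closed sets cover $[-1,1]^d$ and none meets two opposite faces, then $d+1$ of them have a common point [19, Ch. IV].

**(F2)** A connected open subset of $\mathbb R^3$ remains connected when finitely many segments and points are removed [19, Ch. IV]. Any two remaining points are then joined by a polygonal line in what remains.

**(F3)** In a connected open set, any point can be carried to any other by a smooth isotopy with compact support in that set [21, §4].

**(F4)** Let $\Gamma\subset\mathbb R^3$ be a finite union of segments and points, and let $q\notin\Gamma$. Then $[q,p]$ misses $\Gamma$ for almost every $p$, because the exceptions lie in finitely many planes through $q$.

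## III. Problem Statement

A *scene* consists of a bounded connected open set $\mathcal W\subset\mathbb R^3$ of free water, a connected open set $\mathcal W_F\subset\mathcal W$ available to the followers, and the set $\Omega$, with $d\ge1$. It also specifies Lipschitz maps $q^\ell:\mathbb R^d\to\mathbb R^3$ that give the leaders' positions. A fixed gateway is treated as a leader whose map is constant.

Each of the $N$ followers has a pose $x^i=(p^i,\vartheta^i)$ in $\mathcal D=\mathcal W_F\times\mathcal A\subset\mathbb R^n$, where the set $\mathcal A$ of attitudes is bounded, open and connected. As in the simulation of [1], the followers are fully actuated:

$$\dot x^i=J(x^i)u^i,\qquad u^i\in\mathcal U. \tag{2}$$

Here $J$ is continuous and invertible, and $\mathcal U$ is compact and convex with $0$ in its interior. We stack these equations as $\dot y=J(y)u$. The lower bounds do not use (2).

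### A. Relative-Pose Constraints and Tasks

Each agent has a compact rigid body $\mathcal P^i$ that contains its position $p^i$ and lies within distance $\rho$ of it. The leaders' bodies translate with $q^\ell(b)$. The safety distances satisfy $0<r_{\rm ca},r_{\rm los}\le\rho$. We call $\rho$ the *vehicle size*.

**Field-of-View Constraint:** With $R$ a continuously varying rotation matrix, let $w=R(\vartheta^i)(p^j-p^i)$. Then $h^{ij}_{\rm fov}=c_{\rm fov}^\top w-\|A_{\rm fov}w\|$, or a minimum of finitely many such functions.

**Range Constraint:** For $0<r_{\min}<r_{\max}$,

$$h^{ij}_{\rm rng}=(\|p^j-p^i\|-r_{\min})\wedge(r_{\max}-\|p^j-p^i\|).$$

**Line-of-Sight Constraint:**

$$h^{ij}_{\rm los}=\operatorname{dist}\Big([p^i,p^j],\ (\mathbb R^3\setminus\mathcal W)\cup\bigcup_{l\ne i,j}\mathcal P^l\Big)-r_{\rm los}.$$

**Collision Avoidance and State Constraints:** The function $h_{\rm ca}$ is the least distance between two bodies, or between a body and $\mathbb R^3\setminus\mathcal W$, minus $r_{\rm ca}$. The function $h_{\mathcal D}$ is the least signed distance of a follower's pose to $\partial\mathcal D$, positive inside.

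A *task with $m$ roles* is a composition $h_{\rm task}$ of FOV, range and LOS constraints, each between a role and either another role or a leader. Two examples are central.

- *Tracking* has $m=1$. The follower satisfies all three constraints with respect to every leader.
- A *relay* is a chain from a leader through roles $1,\dots,m$ to one of the gateways. Every hop satisfies the range and LOS constraints.

A set of followers *performs* the task if their poses lie in $\overline{\mathcal D}$ and $h_{\rm task}\ge0$ for some assignment of them to the roles. For design purposes, we divide $N=km$ followers into $k$ *crews* of size $m$ and set

$$h_g=h_{\mathcal D}\wedge h_{\rm ca}\wedge\mathcal B(h^1_{\rm task},\dots,h^k_{\rm task}), \tag{3}$$

where $h^j_{\rm task}$ is evaluated on crew $j$. Tracking with $\mathcal B=\vee$ is the requirement considered in [1].

Let $h_g^0$ be the same function for point vehicles with zero safety distances. Then

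$$h_g^0-3\rho\le h_g\le h_g^0. \tag{4}$$

Define the open set $E=\{h^0_g>0\}$. A crew is *on duty* if its task function for point vehicles is positive. Let $S_b\subset\mathcal D^m$ be the open set of placements at which a crew would be on duty if no other follower were present.

**Assumption 1.** For every $b\in\Omega$, the leaders are at distinct points of $\mathcal W$ and $S_b\ne\varnothing$. The sets $q^\ell(\Omega)$ do not cover $\mathcal W_F$.

The *sightlines* of a crew are all segments from a member to another member or to a leader. A crew placed in $S_b$ is on duty if no follower of another crew lies on its sightlines.

### B. Control Objective

We seek a smooth function $h$ for which the following QP filters only the followers. Given the leaders' velocity $v=\dot b$ and a continuous nominal input $u_r$, let

$$u^*=\underset{u\in\mathcal U^N}{\operatorname{argmin}}\ \|u-u_r\|^2\quad\text{s.t.}\quad\langle\nabla_bh,v\rangle+\langle\nabla_yh,J(y)u\rangle\ge-h. \tag{5}$$

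**Definition 3.** A smooth $h$ is an *escort CBF* if two conditions hold. The set $\mathcal C=\{x\mid b\in\Omega,\ h(x)\ge0\}$ is a nonempty compact subset of $\{h_g>0\}$. For some $v^*>0$, the constraint in (5) can be satisfied strictly at every $x\in\mathcal C$ and every $\|v\|\le v^*$.

Strict feasibility extends to a neighborhood of $\mathcal C$, where $u^*$ is continuous by Berge's maximum theorem. Along solutions, $\dot h\ge-h$. Thus $\mathcal C$ is invariant for every motion of the leaders in $\Omega$ with speed at most $v^*$, whether or not that motion is known in advance.

**Problem 1.** Determine the compositions $\mathcal B$, and hence the fleet sizes $N$, for which an escort CBF exists in every scene satisfying Assumption 1, once the vehicles are small enough. Determine whether a Filippov loop that may also slow or divert the leaders can do with fewer followers.

## IV. Main Results

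### A. Barriers and Continuous Formations

A *formation* is a continuous map $\sigma:\Omega\to\mathcal D^N$. We first turn a formation into a barrier, and then enlarge the barrier's safe set.

**Lemma 2.** *Let $O\subset\mathbb R^d\times\mathcal D^N$ be open and contain the graph of a formation. Then some smooth $h$ satisfies Definition 3 with $O$ in place of $\{h_g>0\}$.*

*Suppose also that $O_b$ is connected for each $b\in\Omega$. Given $\varepsilon>0$ and $x_0=(b_0,y_0)\in O$ with $b_0\in\Omega$, we can choose $h$ so that $x_0\in\mathcal C$ and $\{x\in O\mid b\in\Omega\}\setminus\mathcal C$ has volume less than $\varepsilon$.*

*Proof.* By uniform approximation, we may take the formation $\sigma$ to be polynomial. Choose $r_0>0$ so that the closed ball of radius $r_0$ about $\sigma(b)$ lies in $O_b$ for all $b\in\Omega$. Let $\Psi_b$ be diffeomorphisms of $\mathbb R^{nN}$, smooth in $(b,y)$, with $\Psi_b(O_b)=O_b$ for $b\in\Omega$. The identity is one choice. Set

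$$h(b,y)=r_0^2-\|\Psi_b(y)-\sigma(b)\|^2. \tag{6}$$

Then $\mathcal C$ is a nonempty compact subset of $O$.

On the compact set $\mathcal C\cap\{h\le r_0^2/2\}$ we have $\nabla_yh\ne0$. By (2), there is $c_0>0$ such that at each point of this set some admissible $u$ gives $\langle\nabla_yh,Ju\rangle\ge c_0$. On the rest of $\mathcal C$ we use $u=0$. The constraint in (5) then holds strictly whenever

$$v^*\max_{\mathcal C}\|\nabla_bh\|<\min\{c_0,r_0^2/2\}.$$

For the second claim, choose a finite union $K\subset O$ of disjoint closed axis-parallel cubes that contains $x_0$ and omits less than $\varepsilon/2$ of the volume of $O$ over $\Omega$.

Fix $b\in\Omega$. The set $K_b$ is a finite union of disjoint cubes in the connected open set $O_b$. Applying (F3) to one point at a time, carry their centers into the open ball of radius $r_0$ about $\sigma(b)$. Precede this by contracting each cube sufficiently toward its center. We obtain an isotopy $\psi^t$, $t\in[0,1]$, that starts at the identity, has compact support in $O_b$, and maps $K_b$ into that ball at $t=1$. The same isotopy has these properties for every $b'$ near $b$, because $K_{b'}\subset K_b$.

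By the Lebesgue number lemma, there is a cubical grid in $\mathbb R^d$ such that, for each closed cell $Q$ meeting $\Omega$, one isotopy $\psi_Q^t$ works on all of $Q\cap\Omega$. We may assume that $b_0$ is not on a wall of the grid. Use the identity for the other cells.

Let $\lambda:\mathbb R^d\to[0,1]$ be smooth, zero near the walls, and one outside a thin neighborhood of them. Put $\Psi_b=\psi_Q^{\lambda(b)}$ for $b\in Q$. Then $K_b\subset\mathcal C_b$ whenever $b\in\Omega$ and $\lambda(b)=1$. A thin enough neighborhood excludes $b_0$ and removes less than $\varepsilon/2$ of further volume. ∎

**Theorem 1.** *Let $\Omega$ be convex, and let $M$ be a Lipschitz constant of $h_g$ with respect to $b$ in the norm $\|\cdot\|_\infty$. For any scene and vehicle size, the following are equivalent.*

1. *Some Filippov loop has accuracy $\delta\ge0$ and satisfies $h_g(x(T))>M\delta$ on all solutions.*
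2. *Some formation satisfies $h_g(b,\sigma(b))>0$ for all $b\in\Omega$.*
3. *An escort CBF exists for the dynamics (2).*

*Proof.* Assume 1). The continuous function $(b_r,z)\mapsto h_g(b_r,y(z))$ is positive on $\mathcal R$, and hence on an $\varepsilon$-neighborhood of $\mathcal R$. With $\zeta$ from Lemma 1, the map $\sigma=y\circ\zeta$ satisfies 2).

Lemma 2, applied to $O=\{h_g>0\}$, shows that 2) implies 3).

Assume 3), and fix $(b_0,y_0)\in\mathcal C$. Let $\dot b=(b_r-b_0)/T$, with $T$ so large that the speed is at most $v^*$ for all references. Control the followers by (5). This loop is continuous near $\mathcal C$, stays in $\mathcal C$, and has accuracy $0$. ∎

Thus, apart from speed and safety margins, neither memory nor authority over the leaders helps a Filippov loop.

### B. Sufficiency of $d$ Spare Crews

Each crew will use its own grid on $\Omega$, and will change viewpoint only when the leaders are near a wall of that grid. The difficulty is that a crew in transit must not hit another vehicle or cross another crew's sightlines. We resolve it by choosing the grids one after another.

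**Lemma 3.** *Under Assumption 1, there is a formation with the following property for point vehicles. At every $b\in\Omega$ there is no collision, and at least $k-d$ crews are on duty.*

*Proof.* Give each follower a *parking pose* in $\mathcal D$. Choose the parking positions distinct and outside all the sets $q^\ell(\Omega)$.

A *plan* for a crew consists of a placement $s\in\mathcal D^m$ and, for each member, a path $\gamma:[0,1]\to\mathcal D$ from its parking pose to its pose in $s$. The position along $\gamma$ traces a polygonal line, called a *route*. The routes of the members must be pairwise disjoint, and none may contain another follower's parking position.

A plan is *valid at $b$* if $s\in S_b$, its routes contain no leader, and the sightlines of $s$ contain no parking position. Plans of different crews are *compatible at $b$* if the routes of each miss both the routes and the sightlines of the other. Both conditions are open in $b$.

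*Step 1: Adding a plan.* Fix $b\in\Omega$, a crew, and finitely many plans of other crews that are valid at $b$. We construct a plan for this crew that is valid and compatible with all of them at $b$.

Let $\Gamma$ be the union of the given routes and all parking positions. It contains no leader. By (F4) and Fubini's theorem, almost every placement has sightlines that miss $\Gamma$. Almost every placement also has distinct positions that avoid $\Gamma$, the leaders and the given sightlines. Choose such a placement $s$ in the nonempty open set $S_b$.

Now route the members one at a time. For each, remove from $\mathcal W_F$ the following sets:

- the given routes and sightlines, and the leaders;
- the other parking positions and the other positions in $s$;
- the routes already drawn for this crew.

Neither endpoint of the required route is removed, so (F2) provides the route. Since $\mathcal A$ is connected, we can add a path of attitudes.

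*Step 2: Choosing the grids.* For $j=1,\dots,k$, crew $j$ uses the walls

$$\{b\mid b_a\in j\sqrt2+\mu_j\mathbb Z\},\qquad a=1,\dots,d, \tag{7}$$

where $\mu_j>0$ is rational. We assign a plan to each closed cell that meets $\Omega$. At every $b\in\Omega$, the plans of all cells containing $b$ are to be valid, and those of different crews are to be compatible.

Suppose this has been done for the crews before $j$. For each $b\in\Omega$, apply Step 1 to the finitely many earlier plans whose cells contain $b$. The resulting plan works in a neighborhood of $b$, because the conditions are open and nearby points lie in no additional earlier cell. By the Lebesgue number lemma, for small $\mu_j$ the part of each cell in $\Omega$ lies in one such neighborhood. Assign the corresponding plan to the cell.

*Step 3: The formation.* Parallel walls of different crews never coincide, because $(j-j')\sqrt2$ is irrational. Only finitely many walls lie near $\Omega$. Hence, for some $\eta>0$, no point of $\Omega$ is within $\eta$ of two parallel walls of different crews.

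Let $\lambda_j(b)$ be the distance from $b$ to the walls of crew $j$, divided by $\eta$ and capped at $1$. Place each member of crew $j$ at $\gamma(\lambda_j(b))$, using the plan of a cell that contains $b$. On a wall, every plan gives the parking pose, so this defines a continuous formation.

Each follower is on its route. The routes in use are disjoint, lie in $\mathcal W_F$ and avoid the leaders, so there is no collision. If $\lambda_j(b)=1$, then crew $j$ is placed in $S_b$, and by compatibility no other crew is on its sightlines. It is therefore on duty.

Finally, $\lambda_j(b)<1$ requires $b$ to be within $\eta$ of a wall of crew $j$. For each of the $d$ coordinate directions, this happens for at most one crew. ∎

**Lemma 4.** *Under Assumption 1, if $\mathcal B$ is 1-tolerant, then $E_b$ is nonempty and connected for every $b\in\Omega$.*

*Proof.* Call a collection of follower positions *generic* if no three among them and the leaders are collinear, unless all three are leaders. Almost every collection is generic. Every generic $y^*\in(S_b)^k$ has all crews on duty, so $E_b\neq\varnothing$.

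Let $y,y'\in E_b$. After small perturbations inside the open set $E_b$, we can choose $y^*\in(S_b)^k$ so that the positions in $(y,y^*)$ are generic, and so are those in $(y',y^*)$. It suffices to join $y$ to $y^*$.

Move the followers one at a time to their poses in $y^*$. By genericity and (F2), the moving follower can avoid all other agents, and all segments from another follower to another agent. Consequently, a crew that was on duty at $y$ stays on duty until it starts to move. Every crew is on duty once all its members have arrived.

First move the crews that are off duty at $y$. During this phase $\mathcal B$ remains true by monotonicity. Then move the remaining crews one after another. During this phase at most one crew is off duty, so $\mathcal B$ again remains true. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal B$ be $d$-tolerant. Fix $\varepsilon>0$ and $x_0\in E$ with $b_0\in\Omega$. There are $\rho^*>0$ and a smooth $h$ that is an escort CBF for every vehicle size $\rho\le\rho^*$. Its safe set contains $x_0$, and contains all of $\{x\mid b\in\Omega,\ h_g(x)>0\}$ except a set of volume less than $\varepsilon$.*

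*Proof.* Since $\mathcal B$ is $d$-tolerant, the formation of Lemma 3 has its graph in $E$. By Lemma 4, the sets $E_b$ are connected. Apply Lemma 2 with $O=E$, and let $\rho^*=\frac14\min_{\mathcal C}h^0_g$. For $\rho\le\rho^*$, (4) gives $\mathcal C\subset\{h_g>0\}\subset E$. ∎

**Remark 1.** The constants $\rho^*$ and $v^*$ depend on the scene, $\varepsilon$ and $x_0$. If the claims about $\varepsilon$ and $x_0$ are dropped, the filter can be distributed. Follower $i$ then uses the barrier $r_0^2/N-\|x^i-\sigma^i(b)\|^2$. It needs only its own pose and $(b,\dot b)$, and it solves no minimum distance problem online.

### C. Necessity of $d$ Spare Crews

In this subsection $\Omega=[-1,1]^d$, and distances in $\mathbb R^d$ are measured by $\|\cdot\|_\infty$. The obstruction arises when the viewpoints form separate groups, none of which serves two opposite sides of $\Omega$.

**Definition 4.** A scene is *$(m,\delta)$-fragmented* if there are finitely many pairwise disjoint closed sets $U_c\subset\mathbb R^3$, and closed sets $V_c\subset\mathbb R^d$, with two properties.

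1. For each pair of opposite faces of $\Omega$, each $V_c$ is at distance greater than $\delta$ from one of them.
2. If $b$ is within $\delta$ of $\Omega$ and a set $G$ of followers performs the task, then for some $c$ we have $b\in V_c$ and at least $m$ members of $G$ lie in $U_c$.

**Theorem 3.** *Consider an $(m,\delta)$-fragmented scene and any set $G$ of followers.*

1. *If $|G|<(d+1)m$, then every Filippov loop of accuracy $\delta$ has a reference and a solution for which $G$ does not perform the task at time $T$.*
2. *If $|G|<2m$, then $G$ fails to perform the task at some time during any continuous motion in which $b$ crosses $\Omega$ from one face to the opposite face.*

*Proof.* For 1), suppose $G$ performs the task at every point of $\mathcal R$. Define

$$\mathcal R_c=\{(b_r,z)\in\mathcal R\mid b(z)\in V_c\text{ and at least }m\text{ members of }G\text{ lie in }U_c\}.$$

These compact sets cover $\mathcal R$. If $(b_r,z)\in\mathcal R_c$, then $b_r$ is within $\delta$ of $V_c$. Hence the projection of $\mathcal R_c$ to $\Omega$ misses one face of each opposite pair. For small $\varepsilon$, so does the projection of its closed $\varepsilon$-neighborhood.

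Take $\zeta$ from Lemma 1. The closed sets

$$\{b_r\in\Omega\mid\operatorname{dist}((b_r,\zeta(b_r)),\mathcal R_c)\le\varepsilon\}$$

cover $\Omega$, and none meets two opposite faces. By (F1), $d+1$ of them have a common point. Let $\varepsilon\to0$ along a sequence for which these $d+1$ indices are the same. By compactness, the corresponding sets $\mathcal R_c$ have a common point. At that point, each of $d+1$ disjoint sets $U_c$ contains $m$ members of $G$. Thus $|G|\ge(d+1)m$.

For 2), suppose $G$ always performs the task. The closed sets of times at which $b\in V_c$ and $m$ members of $G$ lie in $U_c$ cover the time interval. None contains both endpoints. Since the interval is connected, two of these sets intersect, and $|G|\ge2m$. ∎

We next show that ordinary relative-pose constraints produce fragmented scenes.

**Lemma 5.** *Let $0<r_{\min}<r_{\max}$ be arbitrary. Suppose that each of the two vertical directions satisfies $h_{\rm fov}>0$ for some attitude in $\mathcal A$. Consider either $L\ge1$ surface leaders, with $d=2L$, or one submerged leader, with $d=3$.*

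1. *For tracking, some polyhedral scene with $\mathcal W_F=\mathcal W$ satisfies Assumption 1 and is $(1,\frac14)$-fragmented.*
2. *For a relay from one leader and any $m\ge1$, some polyhedral scene satisfies Assumption 1 and is $(m,\frac14)$-fragmented, even if chains of any length are allowed.*

*Both statements hold for every vehicle size $\rho>0$.*

*Proof.* Let $\beta>0$ be small. Constants in $O(\cdot)$ do not depend on $\beta$. Define the leaders' positions by

$$q^\ell(b)=\beta(3\ell+b_{2\ell-1},\,b_{2\ell},\,0)\quad\text{(surface)},\qquad q^1(b)=\beta b\quad\text{(submerged)}.$$

For $c\in\{-1,1\}^d$, let $Q_c=\{b\in\Omega\mid c_ab_a\ge0\text{ for all }a\}$. Choose distinct numbers $t_c\in[2,3]$, and put $H=r_{\min}+\beta/4$. Let $\kappa_c=-1$ in the surface case and $\kappa_c=-c_3$ in the submerged case. Define viewpoints and cones by

$$s_c=(0,\ \beta t_c,\ \kappa_cH),\qquad K_{c,\ell}=\operatorname{co}\big(\{s_c\}\cup q^\ell(Q_c)\big).$$

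Choose $r_h\in(r_{\min},r_{\max})$ with $\Lambda:=mr_h>(m-1)r_{\max}$, where $m=1$ for tracking. *Leg $c$* is the segment from $s_c$ to $s_c+(\Lambda,0,0)$. For the relay, place a gateway at the far end of each leg. The *comb* is the union of the legs and the rectangle $\{\Lambda\}\times[0,3\beta]\times[-H,H]$.

Let $\mathcal W_0$ be the union of the comb and the cones. Let $\mathcal W$ be its open $\omega$-neighborhood in $\|\cdot\|_\infty$, which is polyhedral and connected. For the relay, let $\mathcal W_F$ be the corresponding neighborhood of the comb.

*Step 1: Assumption 1 holds.* If $b\in Q_c$, then the segments from $s_c$ to the moving leaders lie in $\mathcal W_0$. Their lengths lie between $H$ and $H+O(\beta)$, and their directions are within $O(\beta)$ of vertical. Hence a follower at $s_c$ tracks strictly. For the relay, place $m$ followers along leg $c$ at spacing $r_h$, starting at $s_c$. The other parts of Assumption 1 are immediate.

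*Step 2: Viewpoints in $\mathcal W_0$.* Let $b\in[-\frac54,\frac54]^d$. Suppose that, for each moving leader, the segment $[p,q^\ell(b)]$ lies in $\mathcal W_0$ and has length at least $r_{\min}$. We show that, for some $c$,

$$|p_2-\beta t_c|=O(\beta^2),\qquad c_ab_a\ge-\tfrac14-O(\beta)\quad\text{for all }a. \tag{8}$$

Write $q=q^\ell(b)$, and let a bar denote the horizontal part of a vector. Every point $w\ne p$ of $[p,q]$ has $|w_3|<H$ and $w_1<\Lambda$, so it is not in the comb. Thus the whole segment lies in the closed union of the cones. In particular, $\bar p=O(\beta)$, and the length bound gives

$$|p_3-q_3|\ge r_{\min}-O(\beta^2). \tag{9}$$

Hence $|p_3|\ge H-O(\beta)$. If $p$ lies in a cone with apex $s_c$, it therefore lies only a fraction $O(\beta)$ of the way from the apex to the base. So $\bar p=\bar s_c+O(\beta^2)$, which gives the first part of (8) and determines $c$ independently of $\ell$.

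The apexes are separated horizontally by a fixed multiple of $\beta$. We can therefore fix $u_0\in(0,\frac12)$, independent of $\beta$, such that cones with different apexes are disjoint in the half-space $\{w\mid\kappa_cw_3\ge(1-u_0)H\}$. The part of $[p,q]$ in this half-space is connected, so it stays in cones with apex $s_c$.

Let $w$ be the point where the segment leaves the half-space. It lies on $[s_c,q']$ for some $q'=q^{\ell'}(b')$ with $b'\in Q_c$. On both $[p,q]$ and $[s_c,q']$, the point $w$ is a fraction $u_0+O(\beta)$ of the way along. Therefore

$$\bar s_c+u_0(\bar q-\bar s_c)=\bar s_c+u_0(\bar q'-\bar s_c)+O(\beta^2),$$

and so $\bar q=\bar q'+O(\beta^2)$. The spacing of the leaders forces $\ell'=\ell$. The coordinates of $b$ that give this leader's horizontal position then agree with those of $b'$ up to $O(\beta)$.

In the submerged case, we also have $|p_3-q_3|\le H+\beta c_3b_3$. Together with (9), this gives $c_3b_3\ge-\frac14-O(\beta)$, and (8) is proved.

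*Step 3: Chains in $\mathcal W_0$.* Consider a relay chain whose followers lie on the comb and whose hops lie in $\mathcal W_0$. By Step 2, its first follower lies in a cone, so it is at the apex $s_c$ given by (8). Since $(m-1)r_{\max}<\Lambda$, the chain has at least $m$ followers, and the first $m$ have first coordinate less than $\Lambda$. They therefore lie on legs.

A hop between two of these followers at opposite heights $\pm H$ would have its interior in the cones, and so would join two apexes. Its midpoint $w$ would satisfy $w_3=0$ and $w_2\ge2\beta$. However, points of the cones with $w_3=0$ have $w_2\le\beta+O(\beta^2)$. Such a hop is impossible.

A hop at constant height $\pm H$ stays on one leg. This is because, at that height and for $w_1<\Lambda$, the set $\mathcal W_0$ consists of the disjoint legs. Thus the first $m$ followers lie on leg $c$.

*Step 4: Thickening.* Let $\chi>0$ be less than half the smallest gap between the $t_c$, and define

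$$U_c=\{p\mid|p_2-\beta t_c|\le\chi\beta\},\qquad V_c=\{b\mid c_ab_a\ge-\tfrac12\text{ for all }a\}.$$

The $U_c$ are disjoint, and the $V_c$ satisfy property 1) of Definition 4 with $\delta=\frac14$. Fix $\beta$ so small that Steps 2 and 3 place $b$ and the relevant followers in the interiors of $V_c$ and $U_c$.

Then property 2) holds for all small $\omega$. Otherwise, take counterexamples with $\omega\to0$. For any $\rho>0$, the LOS constraints put their required segments inside $\mathcal W$. Along a subsequence, $b$ and the first $m$ followers converge, or the whole chain does if it is shorter. The limit satisfies the hypotheses of Step 2 and, for the relay, of Step 3. It therefore lies in the stated interiors, which is a contradiction. ∎

**Remark 2.** For a locally Lipschitz loop, the failing references in Theorem 3 form a nonempty open set, because performing the task is a closed condition. This set may be small. The theorem limits what can be guaranteed, and makes no claim about typical trials.

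### D. Switching and Sharp Fleet Sizes

Definition 2 excludes controllers whose memory jumps. Allowing jumps removes the dependence on $d$.

**Theorem 4.** *Let Assumption 1 hold, and let $\mathcal B$ be 1-tolerant. There are $\rho^*,v^*,\tau>0$ and a finite-state supervisor, reading $b$ every $\tau$ seconds, with the following property. For $\rho\le\rho^*$ and a suitable initial follower state depending on $b(0)$, it keeps $h_g>0$ for every motion of the leaders in $\Omega$ with speed at most $v^*$.*

*Proof.* By Lemma 4 and compactness, there are finitely many states $y^\alpha$ and compact sets $\Omega_\alpha\subset\Omega$ with $\Omega_\alpha\times\{y^\alpha\}\subset E$. We choose them so that the relative interiors of the $\Omega_\alpha$ cover $\Omega$.

For each $b\in\Omega_\alpha\cap\Omega_{\alpha'}$, Lemma 4 gives a smooth path from $y^\alpha$ to $y^{\alpha'}$ in $E_b$. This path lies in $E_{b'}$ for all $b'$ in a compact neighborhood of $b$. By compactness, we can store finitely many such paths and find $\varepsilon_0>0$ such that, for each $b\in\Omega$:

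- some $\Omega_{\alpha'}$ contains all points of $\Omega$ within $\varepsilon_0$ of $b$;
- if $b\in\Omega_\alpha\cap\Omega_{\alpha'}$, then some stored path from $y^\alpha$ to $y^{\alpha'}$ has a neighborhood that contains all these points.

By (2), every stored path can be traversed in a common time $\tau$. Put $v^*=\varepsilon_0/\tau$.

Suppose that at a sampling time $y=y^\alpha$ and $b\in\Omega_\alpha$. The supervisor selects $\alpha'$ and a path as above, and executes the path. The state stays in $E$, and at the next sampling time $y=y^{\alpha'}$ and $b\in\Omega_{\alpha'}$. All states visited lie in one compact subset of $E$, so (4) supplies $\rho^*$. ∎

We can now answer Problem 1.

**Corollary 1.** *For the sensors, leaders and tasks of Lemma 5, the following are equivalent.*

1. *$\mathcal B$ is $d$-tolerant.*
2. *Every scene satisfying Assumption 1 has an escort CBF for all sufficiently small $\rho$.*
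3. *Every such scene with $\Omega=[-1,1]^d$ has, for some $\rho>0$, a Filippov loop of accuracy $\frac14$ with $h_g(x(T))\ge0$ on all solutions.*

*The conclusion of Theorem 4 holds in every such scene if and only if $\mathcal B$ is 1-tolerant.*

*Proof.* Theorem 2 shows that 1) implies 2), and Theorem 1 shows that 2) implies 3).

If 1) fails, there are at most $d$ crews whose simultaneous failure makes $\mathcal B$ false. Their union $G$ has at most $dm$ members. In the scene of Lemma 5, Theorem 3 gives a solution on which none of these crews performs the task at time $T$. Then $h_g(x(T))<0$, so 3) fails.

The last statement follows in the same way from Theorem 4 and part 2) of Theorem 3. ∎

Table I lists the resulting numbers. For the relay, the upper bounds use the OR of $d+1$ or two crews. The lower bounds follow from Theorem 3 with $G$ the whole fleet, so they also hold when roles are reassigned freely.

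**Table I.** Least number of followers that suffices in every scene satisfying Assumption 1, for small enough vehicles and slow enough leaders.

| Requirement | At one instant | With switching | With a CBF or Filippov loop |
|---|---|---|---|
| A follower tracks a surface leader | 1 | 2 | 3 |
| A follower tracks a submerged leader | 1 | 2 | 4 |
| $r$ followers track one leader, $d=2,3$ | $r$ | $r+1$ | $r+d$ |
| A relay of $m$ followers links one leader to a gateway, $d=2,3$ | $m$ | $2m$ | $(d+1)m$ |
| One follower tracks all of $L$ surface leaders | 1 | 2 | $2L+1$ |

## V. Discussion

*The simulated task of [1]:* The leader moves in three dimensions and has nine followers. Under the assumptions of Table I, four followers already suffice for the OR requirement in every scene. Nine followers can guarantee six simultaneous trackers in every scene, but not seven.

*The experimental task of [1]:* The leader is a surface vessel with two followers. The OR of two constraints is 1-tolerant but not 2-tolerant. No choice of barrier, gains or almost-active sets can therefore guarantee both tracking and navigation in every scene. This is consistent with the invariance theorem of [1], which allows the leader to stop. We make no claim about the particular pool used there. Its followers were held at constant depth, a case that Theorems 2 and 4 do not cover.

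*Design implications:* The composition should be checked for $d$-tolerance before a barrier is sought that must work in every scene. When the fleet is too small for this, better barrier synthesis cannot close the gap in a fragmented scene, but discrete memory can. The last row of Table I shows that the saving from switching is unbounded.

## VI. Conclusion

We characterized the AND/OR compositions of tracking and relay tasks that a CBF can enforce in every scene while preserving navigation. For fully actuated followers, small enough vehicles and slow enough leaders, the condition is that the composition tolerates as many dropouts as the leaders have degrees of freedom. Filippov feedback with memory, and with authority over the leaders, obeys the same bound when it must meet a common deadline. A switching supervisor needs to tolerate only one dropout.

The admissible vehicle size and leader speed were obtained by compactness. Quantitative bounds for them, and matching upper bounds for underactuated or planar followers, remain open.
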